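# Learning-Rate Cooling Reduces the Staleness Cost of Gradient Recycling for Weakly Convex Losses under Random Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning with gradient recycling (FL-GR) replaces every missing upload by the last gradient received from the same device. In existing non-convex guarantees for such methods, the staleness $\theta$ multiplies the smoothness constant $L$. This work obtains a bound that distinguishes $L$ from the negative curvature $\ell\in[0,L]$ of the local losses. We assume that uploads arrive at random, independently of the mini-batches, with probabilities that are at least $1/\theta$ and rise only slowly after a miss. The probabilities may be unequal, time-varying and unknown. With exact gradients, one local step and limited correlation between uploads, warming up and then cooling down the server's learning rate gives an expected squared gradient norm of $O((L+\ell\theta)\Delta/T)$, in place of $O(L\theta\Delta/T)$. Here $\Delta$ is the initial gap, and the number of rounds $T$ is at least of order $\theta\log\theta$. The bound extends to stochastic gradients and, under bounded gradients, to several local steps. We also show that cooling is essential. For a constant learning rate of at most $1/L$, equal independent links and sufficiently many devices, the best worst-case rate is $\Theta((L+\theta\sqrt{L\ell}+L\theta^2/T)\Delta/T)$, even for the best iterate.**

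***Index Terms*—Device scheduling, federated learning, gradient recycling, staleness, weak convexity**

## I. Introduction

In wireless federated learning (FL), the edge server hears from only a few devices in each round, because resource blocks (RBs) are scarce and some transmissions fail. Averaging only the received gradients favors well-connected devices. Chen, Yi, Liu and Nallanathan [1] addressed this problem with FL-GR, which averages the most recent gradient of every device. Most of these gradients are out of date, so it is important to know how much their age slows down training.

### A. Related Works

The main theorem of [1, Theorem 2] bounds the one-round change of a non-convex loss through the average squared staleness of the recycled gradients. It holds for any scheduler and assumes bounded gradients. Its error terms do not vanish with the learning rate, so it does not establish convergence to a stationary point.

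The same update underlies the stochastic average gradient (SAG) method [2] and MIFA [3]. For bounded delays, MIFA has a non-convex rate with linear speedup, under Lipschitz Hessians, bounded noise and bounded heterogeneity. Wang *et al.* [4] removed these three conditions. For $K$ devices, delays of at most $\theta$ and a learning rate of $O(1/(L\theta))$, they obtained $O(\sqrt{L\theta\Delta\sigma^2/(KT)})$ for large $T$. Ringleader ASGD [5] replaces the largest delay by the average one in the noise term, but its noise-free term is still of order $L\theta\Delta/T$. The non-convex analyses of SAG in [6]–[8] also shrink the learning rate with the delay. Learning rates of order $1/L$ were established for convex losses under uniform sampling [2], [9].

Other algorithms are known to benefit from small negative curvature. Waiting for all devices and applying the accelerated method of [10] gives a leading term $\theta\sqrt{L\ell}\,\Delta/T$, up to logarithms. RapGrad [11] and PAGE [12] exploit weak convexity for finite sums and are faster than our bound in some regimes. Their guarantees rely on a known sampling law, which an unreliable network need not provide.

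### B. Motivations and Contributions

The non-convex analyses above treat the difference between recycled and current gradients as an error. Under random deliveries, we instead treat the gap between each loss and its cached linearization as stored energy, which every delivery releases. This leads to the following results, all under the delivery model of Assumption 1.

- We prove a one-round bound in which staleness enters with a negative sign (Theorem 1).
- We show that a warm-up, plateau and cool-down schedule has the noise-free term $(\Lambda+\ell\theta)\Delta/T$ (Theorem 2). Here $\Lambda=O(L)$ when, for example, the links are independent and $\theta=O(K)$. In that case the term is never worse in order than $L\theta\Delta/T$ and is smaller by a factor of up to $\theta$. It also improves on the accelerated baseline above when $L/\theta^2\ll\ell\ll L$.
- We determine the noise-free rate of FL-GR with a constant learning rate in large networks (Corollary 1 and Theorem 3). It is worse than the rate with cooling by a factor of order $\sqrt\theta$ when $\ell=L/\theta$ and $T$ is large.

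Several ingredients are borrowed. Cached gradients are viewed as surrogate functions in [13]. The analogy between SAG and momentum is noted in [2], and our potential is modeled on the mechanical energy of the heavy-ball method [14]. Random stopping comes from [15], and the shape of the schedule is used in practice [16].

### C. Organization and Notations

Section II describes the system, Section III states the results, and Section IV gives a compatible scheduler. Section V concludes, and the Appendix contains the proofs. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We also use $x_+=\max\{x,0\}$ and $1/0=\infty$.

## II. System Model and Learning Mechanism

### A. Federated Learning System

An edge server and $K$ devices seek a stationary point of

$$F(w)=\frac1K\sum_{k=1}^KF_k(w),\qquad F^*=\inf F>-\infty. \tag{1}$$

No similarity between the local losses $F_k$ is assumed.

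### B. FL with Gradient Recycling

A device scheduled in round $t\ge1$ starts from $w_{k,t}^{(0)}=w_t$ and computes

$$w_{k,t}^{(l+1)}=w_{k,t}^{(l)}-\eta\tilde\nabla F_k(w_{k,t}^{(l)}),\qquad g_{k,t}=\frac1\lambda\sum_{l=0}^{\lambda-1}\tilde\nabla F_k(w_{k,t}^{(l)}). \tag{2}$$

Let $I_{k,t}=1$ if device $k$ is scheduled and its upload is decoded, and $I_{k,t}=0$ otherwise. The server sets $y_{k,t}=g_{k,t}$ if $I_{k,t}=1$ and keeps $y_{k,t}=y_{k,t-1}$ otherwise. The global model follows

$$w_{t+1}=w_t-\gamma_ty_t,\qquad y_t=\frac1K\sum_ky_{k,t},\qquad t\ge0. \tag{3}$$

We consider two initializations.

- **Empty start:** $y_{k,0}=0$. Here we assume that every $F_k$ is bounded below. With $\gamma_t=\eta\lambda$, this is the algorithm of [1], with the round index shifted by one.
- **Filled start:** the server holds the model at $w_0$ until every device has delivered, so that $y_{k,0}=g_{k,0}$. This is the convention of [3], [4].

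### C. Communication Model

Let $\mathbb E_t$ denote expectation given all deliveries and mini-batches before round $t$, and let $q_{k,t}=\mathbb E_tI_{k,t}$. This probability accounts for both the scheduler's randomization and the channel.

*Assumption 1.* The delivery process is independent of the mini-batch sampling. There are $\theta\ge1$ and $\chi\ge0$ such that, almost surely for all $k$ and $t$:

1. $q_{k,t}\ge1/\theta$.
2. If $I_{k,t}=0$, then $1/q_{k,t+1}\ge1/q_{k,t}-1/2$.
3. The conditional covariance matrix of $(I_{k,t})_k$ is at most $\chi\,\mathrm{diag}(q_{k,t})$ in the semidefinite order.

Condition 2 holds for constant, unequal probabilities and for positively correlated two-state Markov links. It also allows a probability to change by a constant factor during a typical wait, and to jump after a delivery.

Condition 3 holds with $\chi=1$ for conditionally independent devices. By the Cauchy–Schwarz inequality, it holds with $\chi=M$ whenever at most $M$ devices deliver per round. By Condition 1 and a union bound, filling the cache takes $O(\theta\ln(eK))$ rounds in expectation.

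### D. Problem Formulation

Our aim is to bound $\mathbb E\|\nabla F(\hat w)\|^2$ for an output $\hat w$, in terms of the initial gap

$$\Delta=\begin{cases}F(w_0)-F^*,&\text{filled start},\\[2pt] \frac\theta K\sum_kq_{k,1}\big(F_k(w_0)-\inf F_k\big),&\text{empty start}.\end{cases} \tag{4}$$

We assume $\Delta>0$. For nonnegative losses and $q_{k,1}=1/\theta$, both expressions are at most $F(w_0)$.

## III. FL-GR with Cooling and Convergence Analysis

### A. FL-GR with Cooling

Algorithm 1 changes only the server's learning rate. It uses $\theta$ and the smoothness constant $L$, but none of the individual probabilities $q_{k,t}$.

**Algorithm 1** FL-GR with Cooling

1. Given a peak rate $\gamma$ and a horizon $T$, set $\nu=1/(32\theta)$ and $W=\lceil\log_{1+\nu}\max\{1,\gamma L\theta\}\rceil$.
2. Draw $N$ uniformly from $\{1,\dots,T\}$, independently of everything else.
3. Run (2)–(3) with
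$$\gamma_t=\gamma\,(1+\nu)^{-\max\{0,\;W-t,\;t-W-N\}}. \tag{5}$$
4. Return $\hat w=w_{2W+N}$.

Thus the rate grows for $W$ rounds, stays at $\gamma$ for $N$ rounds, and decays for $W$ rounds.

### B. Convergence Analysis

*Assumption 2.* Each $\nabla F_k$ is $L$-Lipschitz, and each $F_k+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$.

The second condition always holds with $\ell=L$, so it excludes no smooth loss.

*Assumption 3.* Devices draw fresh mini-batches independently. Each stochastic gradient is conditionally unbiased and has variance at most $\sigma^2$.

*Assumption 4.* If $\lambda>1$, then $\eta(\lambda-1)L\le1/2$ and, as in [1], $\|\nabla F_k(w_t)\|\le G$ for all $k$ and $t$. Nothing is required if $\lambda=1$.

The results use the constants

$$\Lambda=L\Big(1+\frac{\chi\theta}K\Big),\qquad \gamma_{\max}=\min\Big\{\frac1{24\Lambda},\frac1{1024\,\ell\theta}\Big\}, \tag{6}$$

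$$\varsigma^2=\frac{\sigma^2}{K\lambda},\qquad \beta=2\eta L\big((\lambda-1)G+\sqrt{\lambda-1}\,\sigma\big). \tag{7}$$

Let $\phi_{k,t}$ be the global model from which $y_{k,t}$ was computed, and let $a_{k,t}$ be the affine function tangent to $F_k$ at $\phi_{k,t}$. For an empty cache entry, put $\phi_{k,t}=w_0$ and $a_{k,t}\equiv\inf F_k$. Denote the slope of $a_{k,t}$ by $u_{k,t}$, and let $u_t=\frac1K\sum_ku_{k,t}$. We measure staleness by the gap function

$$\Pi_{k,t}(w)=F_k(w)-a_{k,t}(w)+\ell\|w-\phi_{k,t}\|^2. \tag{8}$$

Two lemmas control this gap and the error $e_t=y_t-u_t$.

**Lemma 1.** *Under Assumption 2, $\Pi_{k,t}$ is convex, and for all $w$,*

$$\Pi_{k,t}(w)\ge\frac\ell2\|w-\phi_{k,t}\|^2,\qquad \|\nabla F_k(w)-u_{k,t}\|^2\le6L\,\Pi_{k,t}(w). \tag{9}$$

*Proof.* See Appendix A. □

**Lemma 2.** *Under Assumptions 1–4, $e_t=n_t+b_t$, where $\mathbb En_t=0$, $\mathbb E\|n_t\|^2\le\varsigma^2$ and $\mathbb E\|b_t\|^2\le\beta^2$. Moreover, for $1\le j\le t$,*

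$$|\mathbb E\langle u_j-u_{j-1},n_t\rangle|\le\varsigma\,(1-1/\theta)^{(t-j+1)/2}\big(\mathbb E\|u_j-u_{j-1}\|^2\big)^{1/2}. \tag{10}$$

*Proof.* See Appendix B. □

Define the weighted gaps after and before the deliveries of round $t$ by

$$R_t=\frac1K\sum_kq_{k,t+1}\Pi_{k,t}(w_t),\qquad S_t=\frac1K\sum_kq_{k,t}^2\Pi_{k,t-1}(w_t).$$

The cached estimate of the loss, the energy and the potential are

$$A_t=\frac1K\sum_ka_{k,t}(w_t),\qquad H_t=\frac{\gamma_t}2\|u_t\|^2+R_t,\qquad \Phi_t=A_t-F^*+8\theta H_t.$$

Since $\frac1K\sum_k\Pi_{k,t}(w_t)\le\theta R_t$, Lemma 1 gives

$$\Phi_t\ge F(w_t)-F^*\ge0,\qquad \|\nabla F(w_t)\|^2\le2\|u_t\|^2+12L\theta R_t. \tag{11}$$

The one-round bound is as follows.

**Theorem 1.** *Let Assumptions 1–3 hold. Let the rates $\gamma_t\in(0,\gamma_{\max}]$ be deterministic, with consecutive ratios in $[(1+\nu)^{-1},1+\nu]$, where $\nu=1/(32\theta)$. Then, for $t\ge1$,*

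$$\mathbb E_t\Phi_t-\Phi_{t-1}\le-\frac{\gamma_{t-1}}2\|u_{t-1}\|^2-\frac\theta2S_t-\gamma_{t-1}\langle u_{t-1},e_{t-1}\rangle+896\gamma_{t-1}^2L\theta\|e_{t-1}\|^2, \tag{12}$$

$$\mathbb E_t\frac{H_t}{\gamma_t}\le(1+64\gamma_{t-1}\ell)\frac{H_{t-1}}{\gamma_{t-1}}+112\gamma_{t-1}L\|e_{t-1}\|^2. \tag{13}$$

*Proof.* See Appendix C. □

In [1, Theorem 2], staleness is an additive penalty. In (12), the staleness term $S_t$ is subtracted, and the last two terms come only from sampling noise and local drift. Inequality (13) shows that, apart from these errors, only negative curvature can increase the expectation of $H_t/\gamma_t$. This remains true while the rate decays, which yields our main result.

**Theorem 2.** *Let Assumptions 1–4 hold, $0<\gamma\le\gamma_{\max}$ and $T\ge\max\{1,33\theta\ln\theta\}$. From either start, Algorithm 1 runs at most $3T$ rounds, and*

$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim\frac\Delta{\gamma T}+\mathcal E,\qquad \mathcal E=\gamma\Lambda\theta\varsigma^2+(1+\gamma L\theta)\beta^2. \tag{14}$$

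*In particular, $\gamma=\min\{\gamma_{\max},\sqrt{\Delta/(\Lambda\theta\varsigma^2T)}\}$ gives*

$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim\frac{(\Lambda+\ell\theta)\Delta}T+\sqrt{\frac{\Lambda\theta\Delta\sigma^2}{K\lambda T}}+\theta\beta^2. \tag{15}$$

*Proof.* See Appendix D. □

*Remark 1.* The last term of (15) is zero for $\lambda=1$ and is proportional to $\eta^2$ otherwise. Suppose that $\chi\theta=O(K)$. Then the middle term has the order obtained in [4], and the improvement is in the first term. For $\ell\le L/\theta$, that term is $O(L\Delta/T)$, the rate of gradient descent with all $K$ devices reporting in every round.

### C. The Limit of Constant Learning Rates

Theorem 1 also applies to the unmodified algorithm of [1].

**Corollary 1.** *Let Assumptions 1–4 hold, with the empty start, $\gamma_t\equiv\gamma\le\gamma_{\max}$ and $T\ge\max\{2,\theta\}$. Let $\tilde w=w_t$, where $t\in\{1,\dots,T\}$ is drawn with probability proportional to $t-1$. Then*

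$$\mathbb E\|\nabla F(\tilde w)\|^2\lesssim\frac\Delta T\Big(\frac1\gamma+\gamma L\ell\theta^2+\frac{L\theta^2}T\Big)+(1+\gamma L\theta)\mathcal E. \tag{16}$$

*For $\lambda=1$, $\sigma=0$ and $\gamma=\min\{\gamma_{\max},1/(\theta\sqrt{L\ell})\}$, this becomes*

$$\mathbb E\|\nabla F(\tilde w)\|^2\lesssim\frac\Delta T\Big(\Lambda+\theta\sqrt{L\ell}+\frac{L\theta^2}T\Big). \tag{17}$$

*Proof.* See Appendix E. □

The next theorem shows that the difference between (15) and (17) is not an artifact of the analysis.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $L,\Delta,\gamma>0$, $0\le\ell\le L$ and $T\ge\theta\ge1$. There are an initial point and a function $f$ satisfying Assumption 2, with $f(w_0)-\inf f=\Delta$, for which the following holds. Run FL-GR from the empty start with $F_k=f$, $\lambda=1$, $\sigma=0$, $\gamma_t\equiv\gamma$ and independent Bernoulli$(1/\theta)$ deliveries. Then, with probability tending to one as $K\to\infty$,*

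$$\min_{0\le t\le T}\|\nabla F(w_t)\|^2\ge\frac{c\Delta}T\Big(\min\Big\{L,\frac1\gamma\Big\}+\theta\sqrt{L\ell}+\frac{L\theta^2}T\Big). \tag{18}$$

*Proof.* See Appendix F. □

*Remark 2.* In this setting, $\Lambda\le2L$ once $K\ge\theta$. Hence (17) is optimal up to a constant among constant rates $\gamma\le1/L$, and its two staleness terms are unavoidable for every constant rate. For $\ell=L/\theta$ and large $T$, the coefficient of $\Delta/T$ is $L\theta$ in earlier analyses, $\Theta(L\sqrt\theta)$ for the best constant rate, and $O(L)$ with cooling.

## IV. Device Scheduling and Resource Allocation

Assumption 1 can be enforced in the network of [1], which has $M\le K$ RBs and fading that is independent across rounds. Let $\pi_{k,m}$ be the success probability of device $k$ on RB $m$ at a fixed feasible power. Put $\pi_{k,m}=0$ for pairs that violate the energy or delay budget; such pairs do not transmit. Assume that every device has a usable RB, and solve the linear program

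$$\max_{\rho,\;x\ge0}\ \rho\quad\text{s.t.}\quad\sum_m\pi_{k,m}x_{k,m}\ge\rho,\quad\sum_mx_{k,m}\le1\ \ (\forall k),\qquad\sum_kx_{k,m}\le1\ \ (\forall m). \tag{19}$$

The bipartite matching polytope is integral [17], so an optimal $x$ is a convex combination of matchings. Drawing one of them independently in each round satisfies Assumption 1 with $\theta=1/\rho^*$ and $\chi=M$, where $\rho^*$ is the optimal value.

This randomization does not reduce the worst device's delivery rate. Any policy that allocates RBs before seeing the current fading has expected allocation frequencies that satisfy the matching constraints in (19), so its smallest delivery rate is at most $\rho^*$.

If all $\pi_{k,m}\ge\pi_0$, the choice $x_{k,m}=1/K$ shows that $\theta\le K/(M\pi_0)$ and $\Lambda\le2L/\pi_0$. The first term of (15) is then

$$O\Big(\frac{(L+\ell K/M)\Delta}{\pi_0T}\Big).$$

*Remark 3.* Some restriction on the scheduler is needed to allow learning rates that are independent of staleness. Under round robin with $n\ge2$ equal groups and $F_k(w)=Lw^2/2$, FL-GR with exact gradients and $\lambda=1$ becomes $w_{t+1}=w_t-\frac{\gamma L}n\sum_{j=0}^{n-1}w_{t-j}$. This recursion has the undamped solution $\cos(\pi t/n)$ already at $\gamma L=2n\sin^2(\pi/(2n))\le\pi^2/(2n)$.

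## V. Conclusion

Under Assumption 1 and $\chi\theta=O(K)$, a server-side schedule reduces the noise-free term of FL-GR from $L\theta\Delta/T$ to $(L+\ell\theta)\Delta/T$. Constant learning rates cannot achieve this in general. The result gives no order improvement when $\ell$ is comparable to $L$, and it does not cover the deterministic age-based scheduler of [1]. We have not shown that (15) is optimal among all algorithms, and its noise term depends on the least reliable device rather than on an average as in [3], [5].

## Appendix

All iterates have finite second moments, by induction from Assumptions 2 and 3.

### A. Proof of Lemma 1

We omit the indices of $a$, $u$, $\phi$ and $\Pi$. Convexity follows from Assumption 2. For a tangent and for an empty entry alike,

$$F_k(z)-a(z)+\frac\ell2\|z-\phi\|^2\ge0\quad\text{for all }z,$$

which is the first inequality in (9). Put $r=\nabla F_k(w)-u$ and $z=w-r/(3L)$. Smoothness and $\|z-\phi\|^2\le2\|w-\phi\|^2+2\|z-w\|^2$ give

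$$0\le\Pi(w)-\frac{\|r\|^2}{3L}+\Big(\frac L2+\ell\Big)\frac{\|r\|^2}{9L^2}\le\Pi(w)-\frac{\|r\|^2}{6L}.\qquad\square$$

### B. Proof of Lemma 2

Let $\mathcal G_j$ be generated by the entire delivery process and the mini-batches before round $j$. Split $g_{k,j}-\nabla F_k(w_j)$ into a noise part and a drift part:

$$\frac1\lambda\sum_l\big(\tilde\nabla F_k(w_{k,j}^{(l)})-\nabla F_k(w_{k,j}^{(l)})\big)+\frac1\lambda\sum_l\big(\nabla F_k(w_{k,j}^{(l)})-\nabla F_k(w_j)\big).$$

Let $n_t$ and $b_t$ be the averages of these parts over the cache in round $t$. Empty entries contribute zero.

Given $\mathcal G_j$, the noise parts of round $j$ are independent and centered, with second moment at most $\sigma^2/\lambda$. Hence, given the delivery process, noise parts with distinct indices $(k,j)$ are orthogonal. This proves $\mathbb En_t=0$ and $\mathbb E\|n_t\|^2\le\varsigma^2$.

The vector $u_j-u_{j-1}$ is $\mathcal G_j$-measurable. The conditional mean $\mathbb E[n_t\mid\mathcal G_j]$ retains only the entries of devices that deliver in none of the rounds $j,\dots,t$. Each device has this property with probability at most $(1-1/\theta)^{t-j+1}$. Therefore

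$$\mathbb E\big\|\mathbb E[n_t\mid\mathcal G_j]\big\|^2\le\varsigma^2(1-1/\theta)^{t-j+1},$$

and (10) follows from the Cauchy–Schwarz inequality.

For the drift, let $D=\max_{l<\lambda}(\mathbb E[\|w_{k,j}^{(l)}-w_j\|^2\mid\mathcal G_j])^{1/2}$. Summing the local steps and using the orthogonality of their noise gives

$$D\le\eta\big((\lambda-1)(G+LD)+\sqrt{\lambda-1}\,\sigma\big).$$

By Assumption 4, $LD\le\beta$. Each drift part thus has conditional second moment at most $\beta^2$, and Jensen's inequality gives $\mathbb E\|b_t\|^2\le\beta^2$. □

### C. Proof of Theorem 1

Fix $t$ and abbreviate $\gamma=\gamma_{t-1}$, $u=u_{t-1}$, $e=e_{t-1}$, $q_k=q_{k,t}$ and $S=S_t$. Define

$$P_k=\Pi_{k,t-1}(w_t),\qquad r_k=\nabla F_k(w_t)-u_{k,t-1},\qquad J=u_t-u=\frac1K\sum_kI_{k,t}r_k.$$

All of these except $J$ are known before round $t$.

*Step 1: The cache update.* Lemma 1 and Jensen's inequality give $\|\mathbb E_tJ\|^2\le6LS$. By Conditions 1 and 3, the conditional variance of $J$ is at most $\frac\chi{K^2}\sum_kq_k\|r_k\|^2\le6L\frac{\chi\theta}KS$. Thus

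$$\mathbb E_t\|J\|^2\le6\Lambda S,\qquad \mathbb E_t\|u_t\|^2\le2\|u\|^2+12\Lambda S. \tag{20}$$

*Step 2: Energy released by deliveries.* We have $\Pi_{k,t}(w_t)=(1-I_{k,t})P_k$. Condition 2 gives

$$\mathbb E_t[(1-I_{k,t})q_{k,t+1}]\le\frac{(1-q_k)q_k}{1-q_k/2}\le q_k-\frac{q_k^2}2.$$

Consequently,

$$\mathbb E_tR_t\le\frac1K\sum_kq_kP_k-\frac S2,\qquad \frac1K\sum_kq_kP_k\le\theta S. \tag{21}$$

*Step 3: Energy stored by the model update.* Since $\Pi_{k,t-1}$ is convex and $w_t-w_{t-1}=-\gamma(u+e)$,

$$P_k\le\Pi_{k,t-1}(w_{t-1})-\gamma\langle r_k+2\ell(w_t-\phi_{k,t-1}),\,u+e\rangle.$$

By (9), $2\ell\|w_t-\phi_{k,t-1}\|\le\sqrt{8\ell P_k}$. Multiply by $q_k/K$ and sum over $k$. Using $\frac1K\sum_kq_k\sqrt{P_k}\le\sqrt S$ and $\sqrt{6L}+\sqrt{8\ell}\le\sqrt{28L}$, we obtain

$$\frac1K\sum_kq_kP_k\le R_{t-1}-\gamma\langle\mathbb E_tJ,u\rangle+\gamma\sqrt S\big(\sqrt{8\ell}\,\|u\|+\sqrt{28L}\,\|e\|\big). \tag{22}$$

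By Young's inequality, the last term is at most $S/8+32\gamma^2\ell\|u\|^2+112\gamma^2L\|e\|^2$. Also, (20) and $\gamma\Lambda\le1/24$ give

$$\frac\gamma2\mathbb E_t\|u_t\|^2\le\frac\gamma2\|u\|^2+\gamma\langle\mathbb E_tJ,u\rangle+\frac S8.$$

When this is combined with (21) and (22), the inner products cancel:

$$\mathbb E_t\Big[\frac\gamma2\|u_t\|^2+R_t\Big]\le H_{t-1}-\frac S4+32\gamma^2\ell\|u\|^2+112\gamma^2L\|e\|^2. \tag{23}$$

*Step 4: Proof of (13).* Since $\gamma/\gamma_t\le1+\nu$,

$$\gamma\frac{H_t}{\gamma_t}\le\frac\gamma2\|u_t\|^2+R_t+\nu R_t.$$

By (21), $\nu\,\mathbb E_tR_t\le S/32$. Apply (23), use $\gamma\|u\|^2\le2H_{t-1}$, and divide by $\gamma$.

*Step 5: Proof of (12).* A delivery raises the cached value at $w_t$ by $F_k(w_t)-a_{k,t-1}(w_t)\le P_k$. Hence, by (21),

$$\mathbb E_tA_t\le A_{t-1}-\gamma\langle u,u+e\rangle+\theta S. \tag{24}$$

Since $\gamma_t\le(1+\nu)\gamma$, (20) shows that $\mathbb E_tH_t$ exceeds the left side of (23) by at most $\nu\gamma\|u\|^2+\nu S/4$. Add $8\theta$ times the resulting bound on $\mathbb E_tH_t$ to (24). The coefficient of $\gamma\|u\|^2$ is $-1+256\gamma\ell\theta+8\theta\nu\le-1/2$. The coefficient of $S$ is $-\theta+2\theta\nu\le-\theta/2$. This proves (12). □

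### D. Proof of Theorem 2

*Step 1: Summation.* Take any rates allowed by Theorem 1 with $\gamma_t\le\gamma$, and any $n\ge1$. By Lemma 2,

$$\gamma L\theta\,\mathbb E\|e_t\|^2\le2\mathcal E,\qquad \gamma_t|\mathbb E\langle u_t,b_t\rangle|\le\frac{\gamma_t}4\mathbb E\|u_t\|^2+\gamma\beta^2. \tag{25}$$

The vector $u_0$ is deterministic, so $\mathbb E\langle u_t,n_t\rangle=\sum_{j=1}^t\mathbb E\langle u_j-u_{j-1},n_t\rangle$. From (10), (20) and $\sum_{i\ge1}(1-1/\theta)^{i/2}\le2\theta$,

$$\sum_{t=0}^{n-1}\gamma_t|\mathbb E\langle u_t,n_t\rangle|\le2\gamma\theta\varsigma\sum_{j=1}^n\sqrt{6\Lambda\,\mathbb ES_j}\le\sum_{j=1}^n\Big(\frac\theta4\mathbb ES_j+24\gamma^2\Lambda\theta\varsigma^2\Big).$$

Sum (12), insert these bounds and use $\Phi_n\ge0$. This bounds $\sum_{t=1}^n\mathbb E[\gamma_{t-1}\|u_{t-1}\|^2+\theta S_t]$ by a constant times $\Phi_0+\gamma n\mathcal E$. Moreover, (20) and (21) imply $\mathbb E_tH_t\le2(\gamma_{t-1}\|u_{t-1}\|^2+\theta S_t)$. Therefore

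$$\sum_{t=1}^n\mathbb E\big[\gamma_{t-1}\|u_{t-1}\|^2+H_t\big]\lesssim\Phi_0+\gamma n\mathcal E. \tag{26}$$

*Step 2: The initial potential.* For the empty start, $A_0\le F^*$ and $\theta H_0=\Delta$, so $\Phi_0\le8\Delta$. For the filled start, $A_0=F(w_0)$, $R_0=0$ and $\|u_0\|^2=\|\nabla F(w_0)\|^2\le2L\Delta$. Since (5) ensures $\gamma_0L\theta\le1$, we get $\Phi_0\le9\Delta$.

*Step 3: The plateau.* From $1/\ln(1+\nu)\le33\theta$ and $\gamma L\le1/24$, we have $W\le33\theta\ln\theta\le T$. The run thus has at most $3T$ rounds. Up to round $W+N$, it coincides with the run that never cools. Apply (26) to that run with $n=W+T$. Since $N$ is uniform and independent of it,

$$\frac{\mathbb EH_{W+N}}\gamma\lesssim\frac\Delta{\gamma T}+\mathcal E.$$

*Step 4: The cool-down.* Condition on $N$ and iterate (13) over the last $W$ rounds. Their rates sum to at most $\gamma(1+\nu)/\nu\le33\gamma\theta$. The product of the factors $1+64\gamma_{t-1}\ell$ is therefore at most $\exp(2112\gamma\ell\theta)\le8$. With $t^*=2W+N$, (25) gives

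$$\mathbb E\frac{H_{t^*}}{\gamma_{t^*}}\lesssim\frac{\mathbb EH_{W+N}}\gamma+\mathcal E.$$

Finally, $\gamma_{t^*}L\theta\le1$, so (11) yields $\|\nabla F(\hat w)\|^2\le12H_{t^*}/\gamma_{t^*}$. This proves (14). Substituting the stated $\gamma$ and using $1+\gamma L\theta\le2\theta$ proves (15). □

### E. Proof of Corollary 1

Put $Z=\Delta+\gamma T\mathcal E$. For a constant rate, the left side of (23) is $\mathbb E_tH_t$. Multiply (23) by $t-1$ and sum over $t\le T$. Since

$$\sum_{t=1}^T(t-1)(H_{t-1}-H_t)\le\sum_{t=1}^{T-1}H_t,$$

the bounds (25), (26) and $\Phi_0\le8\Delta$ give

$$\sum_{t=1}^T(t-1)\mathbb ES_t\lesssim Z+\gamma\ell TZ+\frac{\gamma T^2\mathcal E}\theta.$$

By (11) and (21), $\mathbb E\|\nabla F(w_t)\|^2\le4\,\mathbb EH_t/\gamma+12L\theta^2\,\mathbb ES_t$. Hence

$$\mathbb E\|\nabla F(\tilde w)\|^2\lesssim\frac ZT\Big(\frac1\gamma+\gamma L\ell\theta^2+\frac{L\theta^2}T\Big)+\gamma L\theta\mathcal E.$$

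Using $\gamma\ell\theta\le1$ and $T\ge\theta$ in the terms that contain $\mathcal E$ gives (16). Then (17) follows from $\ell\le\sqrt{L\ell}$. □

### F. Proof of Theorem 3

In a large network, FL-GR behaves like a heavy ball with little friction. The main construction lets this ball roll down a gentle slope and hit an oblique wall. The collision converts part of its speed into an oscillation with large gradients.

*Step 1: The large-network limit.* Put $q=1/\theta$. The fraction of cache entries in round $t$ that date from round $j\ge1$ converges in probability to $q(1-q)^{t-j}$. By induction and the continuity of $\nabla f$, the first $T$ iterates converge in probability to the solution of

$$w_1=w_0,\qquad w_{t+1}-w_t=(1-q)(w_t-w_{t-1})-\gamma q\nabla f(w_t). \tag{27}$$

Let $Y\le3L\theta$ be the expression in parentheses in (18), and define along (27)

$$Q=\frac{\min_{t\le T}\|\nabla f(w_t)\|^2}{f(w_0)-\inf f}.$$

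Replacing $f$ by $b^2f(\cdot/b)$ and $w_0$ by $bw_0$ preserves $L$, $\ell$ and $Q$, and it rescales the gap. It therefore suffices to construct $f$ with $Q\gtrsim Y/T$.

*Step 2: Very large and very small rates.* If $\gamma L\ge4\theta$, take $f(w)=Lw^2/2$ and $w_0=1$. Then $|w_{t+1}|\ge2|w_t|-|w_{t-1}|$, so $|w_t|$ is nondecreasing and $Q\ge2L\gtrsim Y/T$.

For any $\gamma$, we may also take $f(w)=-w+\frac L2(w-\gamma T)_+^2$ and $w_0=0$. The first $T$ steps have length at most $\gamma$, so

$$Q=\frac1{\gamma T+1/(2L)}\ge\frac1{2T}\min\Big\{\frac1\gamma,LT\Big\}. \tag{28}$$

Fix a sufficiently small absolute constant $\delta>0$. The constants in $O(\delta)$ below do not depend on $\delta$. If $\gamma L\theta\le\delta^{-4}$, then (28) suffices. In the remaining case $\delta^{-4}/\theta<\gamma L<4\theta$, set

$$L'=\delta^2L,\qquad h=\sqrt{\gamma qL'},\qquad \ell'=\min\Big\{\ell,\frac1{4\gamma\theta}\Big\}.$$

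Then $h\le2\delta$, $q\le\delta h$ and $1/L'\le\gamma\theta$.

*Step 3: A two-dimensional block.* Consider $U(x)+L'V(x,z)$, where

$$U(0)=0,\qquad U'(x)=-\min\{1,(1+\ell'x)_+\},\qquad V(x,z)=\tfrac32z^2+\tfrac13(\sqrt2x+z)_+^2.$$

The function $V$ is convex and its gradient is $4$-Lipschitz, so the block satisfies Assumption 2. Minimizing over $z$ gives $V\ge\frac6{11}x_+^2$. Since $U(x)\ge-x_+$, the block is bounded below by $-1/(2L')$.

Fix an integer arrival time $t_0\in[2\theta+1,2T]$. Under (27) with $U$ alone, all increments lie in $[0,\gamma]$. By continuity, some $x_0\in[-\gamma t_0,0]$ gives $x_{t_0}=0$. Start the block at $(x_0,0)$. Since $\nabla V=0$ on $\{x\le0,z=0\}$, it follows this path until time $t_0$. Its gap is at most

$$\min\{2\gamma T,1/\ell'\}+\gamma\theta\lesssim\min\{\gamma T,1/\ell'\}. \tag{29}$$

As $x_{t_0-1-j}\ge-(j+1)\gamma$, its arrival speed $v=x_{t_0}-x_{t_0-1}$ satisfies

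$$\gamma\ge v\ge\gamma\sum_{j=0}^{t_0-2}q(1-q)^j\big(1-\ell'\gamma(j+1)\big)\ge\gamma\big(1-e^{-2}-\tfrac14\big)\ge\frac\gamma2.$$

*Step 4: The collision.* Define the rescaled position $\xi_j=(X_j,Z_j)=(h/v)w_{t_0+j}$ and velocity $p_j=(p_j^x,p_j^z)=(\xi_j-\xi_{j-1})/h$. Since $\nabla V$ is positively homogeneous, (27) becomes

$$p_{j+1}=(1-q)p_j-h\nabla V(\xi_j)+q\,(c_j,0),\qquad \xi_{j+1}=\xi_j+hp_{j+1}, \tag{30}$$

where $0\le c_j\le2$, $\xi_0=0$ and $p_0=(1,0)$. This is the semi-implicit Euler scheme for $\xi''=-\nabla V(\xi)$, perturbed by at most $\delta h(\|p_j\|+2)$ per step. The vector field is globally Lipschitz. The discrete Gronwall inequality therefore gives

$$(\xi_j,p_j)=(\xi(jh),\xi'(jh))+O(\delta)\qquad\text{for }jh\le9. \tag{31}$$

Substitution verifies that the solution of the differential equation is

$$\xi(s)=\begin{cases}\big(\frac89\sin s+\frac1{18}\sin2s,\ -\frac{2\sqrt2}9\sin s+\frac{\sqrt2}9\sin2s\big),&0\le s\le\pi,\\[3pt] \big(-\frac79(s-\pi),\ \frac{4\sqrt2}{9\sqrt3}\sin(\sqrt3(s-\pi))\big),&s\ge\pi.\end{cases}$$

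Indeed, $\sqrt2X+Z=\frac{\sqrt2}3\sin s\,(2+\cos s)\ge0$ on the first interval, and $\sqrt2X+Z\le0$ on the second. At $j_0=\lceil7/h\rceil$, (31) yields

$$X_{j_0}\le-2,\qquad -1\le p^x_{j_0}\le-\tfrac34,\qquad (p^z_{j_0})^2+3Z_{j_0}^2=\tfrac{32}{81}+O(\delta).$$

*Step 5: A lasting oscillation.* We claim that

$$X_j\le-2,\qquad (p_j^z)^2+3Z_j^2\le1\qquad\text{for }j_0\le j\le j_0+\theta/4. \tag{32}$$

While (32) holds, $\sqrt2X_j+Z_j<0$, so the wall is inactive. Then $p_j^x$ stays at least $-1$ and increases by at most $3q$ per round. It remains nonpositive in the stated range, so $X_j$ does not increase. The second coordinate obeys

$$p^z_{j+1}=(1-q)p^z_j-3hZ_j,\qquad Z_{j+1}=Z_j+hp^z_{j+1}. \tag{33}$$

This map multiplies the quadratic form

$$(p_j^z)^2+3Z_jZ_{j-1}+\frac qhZ_{j-1}p_j^z=(1+O(\delta))\big((p_j^z)^2+3Z_j^2\big)$$

by exactly $1-q$. The claim follows by induction.

A single oscillation passes through zero, so we pair the block with a second one that arrives $j_1=\lceil\pi/(2\sqrt3h)\rceil$ rounds later. Mark its rescaled variables by tildes. At time $t_0+j_0+j_1$, (31) gives

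$$|Z\tilde p^z-\tilde Zp^z|=\frac{32\sqrt3}{243}+O(\delta)\ge0.2.$$

The map (33) has determinant $1-q$. This expression therefore stays at least $0.15$ until time $t_0+j_0+\theta/4$, and (32) implies $|Z|+|\tilde Z|\ge0.15$.

The $z$-derivative of the first block is $3L'(v/h)Z$, whose square is at least $\frac94L'\gamma\theta Z^2$. The same holds for the second block. Since $j_0+j_1\le9\delta\theta\le\theta/8$, the pair has squared gradient norm $\gtrsim L'\gamma\theta$ at every time in $[t_0+\theta/8,\,t_0+\theta/4]$.

*Step 6: Covering all rounds.* Use one pair for each $t_0=\lceil2\theta\rceil+1+i\lfloor\theta/8\rfloor\le T$ with integer $i\ge0$. These $O(T/\theta)$ pairs cover all times in $[3\theta,T]$.

To cover $t\le3\theta$, put $\varrho=\sqrt{1-q}$. For each $\omega\in\{h,2h\}$, add a coordinate with loss $\kappa_\omega z^2/2$, where

$$\kappa_\omega=\frac{2-q-2\varrho\cos\omega}{\gamma q}\in[L'/2,\,5L'].$$

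Started at $\gamma/h$, this coordinate has gap $\lesssim\gamma\theta$ and follows

$$z_t=\frac\gamma h\varrho^t(\cos\omega t+B_\omega\sin\omega t),\qquad B_\omega=\frac{1/\varrho-\cos\omega}{\sin\omega}=O(\delta).$$

We have $\max\{|\cos ht|,|\cos2ht|\}\ge1/2$, and $\varrho^t\ge1/8$ for $t\le3\theta$. These two coordinates thus have squared gradient norm $\gtrsim L'\gamma\theta$ throughout that range.

Let $f$ be the sum of all these functions on disjoint coordinates. It satisfies Assumption 2, and (27) decouples across the blocks. By (29) and $\gamma\theta\le\min\{\gamma T,1/\ell'\}$,

$$Q\gtrsim\frac{L\gamma\theta}{(T/\theta)\min\{\gamma T,1/\ell'\}}\gtrsim\frac1T\max\Big\{\frac{L\theta^2}T,\ \min\{\gamma L\ell\theta^2,L\theta\}\Big\}.$$

In the present case, (28) gives a second function with $Q\ge1/(2\gamma T)$. Since $\max\{1/\gamma,\min\{\gamma L\ell\theta^2,L\theta\}\}\ge\theta\sqrt{L\ell}$, the better of the two functions has $Q\gtrsim Y/T$. □

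## References

[1] Z. Chen, W. Yi, Y. Liu, and A. Nallanathan, "Robust federated learning for unreliable and resource-limited wireless networks," *IEEE Trans. Wireless Commun.*, 2024.

[2] M. Schmidt, N. Le Roux, and F. Bach, "Minimizing finite sums with the stochastic average gradient," *Math. Program.*, vol. 162, pp. 83–112, 2017.

[3] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[4] X. Wang, Y. Sun, H.-T. Wai, and J. Zhang, "Dual-delayed asynchronous SGD for arbitrarily heterogeneous data," arXiv:2405.16966, 2024.

[5] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860, 2025.

[6] D. Driggs, J. Liang, and C.-B. Schönlieb, "On biased stochastic gradient estimation," arXiv:1906.01133, 2019.

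[7] M. Even, "Stochastic gradient descent under Markovian sampling schemes," in *Proc. ICML*, 2023.

[8] F. Zhu, R. W. Heath Jr., and A. Mitra, "A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms," arXiv:2602.05304, 2026.

[9] M. Morin and P. Giselsson, "SVAG: Stochastic variance adjusted gradient descent and biased stochastic gradients," arXiv:1903.09009, 2019.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Accelerated methods for nonconvex optimization," *SIAM J. Optim.*, vol. 28, no. 2, 2018.

[11] G. Lan and Y. Yang, "Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization," *SIAM J. Optim.*, vol. 29, no. 4, 2019.

[12] L. Condat and P. Richtárik, "Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization," arXiv:2509.00737, 2025.

[13] J. Mairal, "Incremental majorization-minimization optimization with application to large-scale machine learning," *SIAM J. Optim.*, vol. 25, no. 2, 2015.

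[14] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, no. 5, 1964.

[15] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, 2013.

[16] S. Hu *et al.*, "MiniCPM: Unveiling the potential of small language models with scalable training strategies," arXiv:2404.06395, 2024.

[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
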